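# Sparse Fixed Points of Newton's Method with Soft-Thresholding for Networks with Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the recovery of an adjacency matrix $A\in\mathbb R^{n\times n}$ from a noisy communicability matrix $C=\exp(\beta A)+N$, $\beta>0$, by the iteration
$$X_{k+1}=S_\mu\big(X_k-I+\exp(-X_k)C\big),$$
where $S_\mu$ denotes soft-thresholding. For $\beta=1$ and small noise, De la Cruz Cabrera, Jin, and Reichel obtained a fixed point near $A$ with the zero pattern of $A$. They assumed a nonsingularity condition, which they verified for directed acyclic graphs. We prove this condition for all undirected graphs, for all directed graphs with normal strong components when $\beta$ is algebraic, and for all directed graphs when $\beta A$ has spectral radius below $6/5$. A counterexample shows that the fixed point need not exist for a general directed graph when $\beta=1$. We give explicit entrywise bounds for the admissible noise. For undirected graphs of polynomial growth, and for all graphs scaled by their maximal degree, the admissible standard deviation of Gaussian noise has the exact order $\beta/\sqrt{\log n}$. Finally, for undirected graphs and sufficiently small threshold and noise, a damped form of the iteration converges to the fixed point from the zero matrix.

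## 1 Introduction

A network is described by a graph $\mathcal G$ whose nodes are the objects of interest and whose edges record direct interactions. We consider graphs with $n$ nodes and at least one edge, without loops or multiple edges. The adjacency matrix $A=[a_{ij}]$ has $a_{ij}=1$ if an edge points from node $i$ to node $j$, and $a_{ij}=0$ otherwise. The graph is *undirected* if $A=A^T$. A *strong component* is a maximal set of nodes that can all be reached from each other. We call a strong component *normal* if its adjacency matrix commutes with its transpose.

Nodes also interact through longer walks. Following Estrada and Rodriguez-Velazquez [5], these interactions are commonly measured by the matrix exponential of $A$. The associated inverse problem is to find the edges from the data
$$C=e^{W}+N,\qquad W=\beta A,\tag{1}$$
where $N$ represents noise and $\beta>0$ is a scaling parameter.

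De la Cruz Cabrera, Jin, and Reichel [4] approach this problem by Newton's method with soft-thresholding (NST). Their analysis concerns $\beta=1$. Their computations use a rescaling, [4, eq. (24)], that corresponds to $\beta=1/\rho(A)$, where $\rho$ denotes the spectral radius. The iteration they analyze is
$$X_{k+1}=S_\mu\big(X_k+R(X_k)\big),\qquad R(X)=e^{-X}C-I,\tag{2}$$
where $S_\mu(x)=\operatorname{sign}(x)\max\{|x|-\mu,0\}$ acts on each entry.

Let $\mathcal E$ be the space of real matrices that vanish wherever $A$ does, and let $\|M\|_{\max}=\max_{i,j}|m_{ij}|$. We call a fixed point $X$ of (2) *faithful* if
$$0<\mu\le\beta/2,\qquad X=(\beta-\mu)A+B,\qquad B\in\mathcal E,\qquad \|B\|_{\max}<\mu.\tag{3}$$
Such a matrix is positive on the edges and zero elsewhere. The restriction on $\mu$ is that of [4, Proposition 2]. Without it, $X=0$ would qualify for all large $\mu$.

The main result of [4], Theorem 1 there, assumes that a certain Jacobian $K$, indexed by the edges, is nonsingular. It yields an unspecified $\eta>0$ such that a faithful fixed point exists for some $\mu$ whenever $\|N\|_F<\eta$. The assumption is verified in [4, Theorem 2] for directed acyclic graphs, and [4, Remark 2] suggests that the conclusion extends to further classes. We are not aware of later work on this question. Our results are the following.

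1. The matrix $K$ is nonsingular for every undirected graph. For algebraic $\beta$, in particular for $\beta=1$, it is nonsingular whenever all strong components are normal. It is nonsingular for every directed graph when $\beta\rho(A)<6/5$, which includes the scaling $\beta=1/\rho(A)$ (Theorem 2).
2. For $\beta=1$, some restriction on the graph is necessary. There is a weakly connected directed graph that has no faithful fixed point for any $\mu$, even though $N=0$ (Theorem 5).
3. For nonsingular $K$, a faithful fixed point exists for every $\mu$ in an explicit interval, under an explicit bound on $\|N\|_{\max}$. A bound of the same form is necessary (Theorem 1).
4. For undirected graphs of uniformly polynomial growth with fixed $\beta$, and for all graphs when $1/\beta$ is the maximal degree, the admissible standard deviation of Gaussian noise has the exact order $\beta/\sqrt{\log n}$ (Corollary 1 and Remark 2). The proof of [4, Corollary 1], which assumes only finite variance, requires a standard deviation of order $\eta/n$.
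5. For sufficiently small threshold and noise, a damped form of (2) converges from $X_0=0$ to the faithful fixed point of any undirected graph (Theorem 3). With the full Newton step and algebraic $\beta$, there is local convergence to a faithful fixed point for any directed graph (Theorem 4).

Several of our tools come from elsewhere. Solving the equations on the edges and then checking inequalities off the edges is the approach of [4, Proposition 2], and resembles the primal-dual witness method of Wainwright [9]. Ballini and Deniskin [2] applied the Lindemann–Weierstrass theorem to diagonal entries of $e^{\beta A}$; we apply it to minors of the derivative of the exponential. We also use a change of density in the spirit of Johnson and Jones [7], and exponential weights as in Combes and Thomas [3].

Section 2 develops the required properties of matrix functions. Fixed points are treated in Section 3 and convergence in Section 4. Section 5 contains the counterexample, and Section 6 concludes.

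## 2 Some properties of the matrix exponential

This section fixes notation and proves two results on principal submatrices.

### 2.1 The Fréchet derivative

We write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the induced matrix norms, and $\langle\cdot,\cdot\rangle$ for the inner product of the Frobenius norm $\|\cdot\|_F$. Put
$$\Delta=\max\{\|A\|_1,\|A\|_\infty\},\qquad a=\beta\Delta.$$
Thus $\Delta$ is the largest in-degree or out-degree. We will often use that
$$\|UMV\|_{\max}\le\|U\|_\infty\|M\|_{\max}\|V\|_1,\qquad \|B\|_\infty\le\Delta\|B\|_{\max}\quad(B\in\mathcal E).$$
For square matrices $X,Y$ and $s\geq 0$,
$$e^{sX}-e^{sY}=\int_0^s e^{tX}(X-Y)e^{(s-t)Y}\,dt.\tag{4}$$
Hence, in any induced norm,
$$\|e^{sX}-e^{sY}\|\le s\,e^{s\max\{\|X\|,\|Y\|\}}\|X-Y\|.\tag{5}$$

Introduce the entire function
$$\varphi(z)=\int_0^1e^{-sz}\,ds=\frac{1-e^{-z}}z$$
and the linear maps
$$\mathcal Z(B)=WB-BW,\qquad \Lambda(B)=\varphi(\mathcal Z)(B)=\int_0^1e^{-sW}Be^{sW}\,ds.$$
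In the standard basis, $\mathcal Z$ has the matrix $W\otimes I-I\otimes W^T$. The Fréchet derivative of the exponential at $W$ is $B\mapsto e^W\Lambda(B)$; see Higham [6].

If $W$ is any real symmetric matrix, then $\mathcal Z$ is self-adjoint. Since $\varphi$ is positive and decreasing on $\mathbb R$, the map $\Lambda$ is then self-adjoint and positive definite. If also $\|W\|_2\le a$, its eigenvalues lie in
$$[\varphi(2a),\varphi(-2a)]\subset\big[(1+2a)^{-1},\,e^{2a}\big].\tag{6}$$

### 2.2 Principal submatrices of $\varphi(Z)$

The Lindemann–Weierstrass theorem [1, Chapter 1] states that the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.

**PROPOSITION 1.** *If $Z$ is a normal matrix with algebraic entries, then every principal submatrix of $\varphi(Z)$ is nonsingular.*

*Proof.* Write $Z=\sum_\lambda\lambda\Pi_\lambda$, where the $\Pi_\lambda$ are the orthogonal spectral projections. Set $\Pi_0=0$ if $Z$ is nonsingular. The eigenvalues are algebraic, and each $\Pi_\lambda$ is a polynomial in $Z$ with algebraic coefficients. Define
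$$M(t)=\Pi_0+\sum_{\lambda\ne0}\frac{1-e^{-t\lambda}}{\lambda}\Pi_\lambda,$$
so that $M(1)=\varphi(Z)$. A given principal minor of $M(t)$ is a finite sum $\sum_\gamma c_\gamma e^{t\gamma}$, with distinct algebraic $\gamma$ and algebraic $c_\gamma$ independent of $t$. If the minor vanishes at $t=1$, then all $c_\gamma$ vanish by the Lindemann–Weierstrass theorem. The minor then vanishes for every $t$.

However, $(1-e^{-t\lambda})/\lambda=t+O(t^2)$. For small $t>0$, all eigenvalues of the normal matrix $M(t)$ therefore have positive real part, and $M(t)+M(t)^*$ is positive definite. Principal submatrices inherit this property and so are nonsingular, a contradiction. ■

The next proof uses von Neumann's inequality [8]: if a Hilbert space operator $Z$ has norm at most $r$ and $f$ is entire, then $\|f(Z)\|\le\max_{|z|\le r}|f(z)|$. We write $|Z|$ for the matrix of absolute values.

**PROPOSITION 2.** *Let $Z$ be a real square matrix and $M$ a principal submatrix of $\varphi(Z)$.*

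*(i) If $\|Z\|_\infty\le12/5$, then $M$ is nonsingular and $\|M^{-1}\|_\infty\le640$.*

*(ii) If $\rho(|Z|)<12/5$, then $M$ is nonsingular.*

*Proof.* We first show that
$$\operatorname{Re}\varphi(z)\ge1/128\qquad\text{for }|z|\le\sqrt6.\tag{7}$$
The partial fraction expansion of the hyperbolic cotangent gives
$$\frac1{\varphi(z)}=1+\frac z2+\frac{z^2}{12}-\sum_{k\ge1}\frac{2z^4}{4\pi^2k^2(z^2+4\pi^2k^2)}.$$
Let $|z|^2=6$ and $x=\operatorname{Re}z$. The sum has modulus at most $\frac{36}{720}\big(1-\frac6{4\pi^2}\big)^{-1}<\frac1{16}$. The first three terms have real part $\frac12+\frac x2+\frac{x^2}6\ge\frac18$. Hence
$$\operatorname{Re}\frac1{\varphi(z)}\ge\frac1{16},\qquad \frac1{|\varphi(z)|}\le1+\frac{\sqrt6}2+\frac12+\frac1{16}<\sqrt8.$$
This proves (7) on the circle, and the minimum principle extends it to the disk.

(i) Let $h$ be a positive vector whose entries sum to one, and set
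$$w^T=h^T\sum_{k\ge0}\big(\tfrac25|Z|\big)^k.$$
Since $\|\frac25|Z|\|_\infty\le\frac{24}{25}$, we have $w\ge h$, $\sum_iw_i\le25$, and $w^T|Z|\le\frac52w^T$. Let $\|f\|_w^2=\sum_iw_i|f_i|^2$. The Cauchy–Schwarz inequality yields
$$\|Zf\|_w^2\le\frac{12}5\sum_{i,j}w_i|z_{ij}||f_j|^2\le6\|f\|_w^2.$$
By (7) and von Neumann's inequality, $\|e^{-t\varphi(Z)}f\|_w\le e^{-t/128}\|f\|_w$ for $t\ge0$. Differentiating at $t=0$, we obtain
$$\operatorname{Re}\langle f,\varphi(Z)f\rangle_w\ge\|f\|_w^2/128.$$
If $f$ is supported on the index set of $M$, the left-hand side equals $\operatorname{Re}\langle f,Mf\rangle_w$. Therefore
$$\sqrt{h_i}\,|f_i|\le\|f\|_w\le128\|Mf\|_w\le640\|Mf\|_\infty.$$
Letting $h$ tend to the $i$th coordinate vector, for each $i$, proves (i).

(ii) Let $\mathbf 1$ be the vector of ones. The vector $d=(I-\frac5{12}|Z|)^{-1}\mathbf 1$ is positive, and $|Z|d\le\frac{12}5d$. With $D=\operatorname{diag}(d)$, part (i) applies to $D^{-1}ZD$. This similarity does not change the principal minors of $\varphi(Z)$. ■

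## 3 Fixed points of the NST method

This section first relates the admissible noise to the Jacobian $K$, and then establishes the nonsingularity of $K$ for several classes of networks.

Let $P$ be the orthogonal projection onto $\mathcal E$; it sets all entries off the edges to zero. Define
$$K:\mathcal E\to\mathcal E,\qquad K(B)=P\Lambda(B).$$
For $\beta=1$, its matrix in the basis of edges is, up to sign and transposition, the matrix $\mathbf K$ of [4]. When $K$ is nonsingular, let $\kappa$ be the norm of $K^{-1}$ induced by $\|\cdot\|_{\max}$. Since $K(A)=\Lambda(A)=A$, we have $\kappa\ge1$.

### 3.1 The admissible noise

A matrix $X$ that is positive on the edges and zero elsewhere is a fixed point of (2) if and only if
$$PR(X)=\mu A\qquad\text{and}\qquad\|R(X)\|_{\max}\le\mu.\tag{8}$$
This follows entry by entry from the definition of $S_\mu$.

**PROPOSITION 3.** *Let $0<\mu\le\beta/2$ and $\mathcal B=\{B\in\mathcal E:\|B\|_{\max}\le\mu\}$. Define $Q$ on $\mathcal B$ by*
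$$R\big((\beta-\mu)A+B\big)=\mu A-\Lambda(B)+Q(B).\tag{9}$$
*Then, for $B,B'\in\mathcal B$,*
$$\|Q(B)\|_{\max}\le2\Delta e^{2a}\mu^2+e^a\|N\|_{\max},$$
$$\|Q(B)-Q(B')\|_{\max}\le\big(2\Delta e^{2a}\mu+\Delta e^a\|N\|_{\max}\big)\|B-B'\|_{\max}.$$

*Proof.* Put $X=(\beta-\mu)A+B$ and $Y=W-X=\mu A-B$. Then $\|X\|_\infty\le a$ and $\|Y\|_{\max}\le2\mu$. From $e^{-X}e^W-I=\int_0^1e^{-sX}Ye^{sW}ds$ and $\Lambda(A)=A$, we get
$$Q(B)=\int_0^1(e^{-sX}-e^{-sW})Ye^{sW}\,ds+e^{-X}N.\tag{10}$$
By (5), $\|e^{-sX}-e^{-sW}\|_\infty\le2s\,e^a\Delta\mu$. The first bound follows.

With $X',Y'$ defined by $B'$, the difference $Q(B)-Q(B')$ equals
$$\int_0^1(e^{-sX}-e^{-sX'})Ye^{sW}ds+\int_0^1(e^{-sX'}-e^{-sW})(Y-Y')e^{sW}ds+(e^{-X}-e^{-X'})N.$$
By (5), each integral has norm at most $\Delta e^{2a}\mu\|B-B'\|_{\max}$. The last term has norm at most $\Delta e^a\|N\|_{\max}\|B-B'\|_{\max}$. ■

**THEOREM 1.** *Let $\mathcal G$ be a directed or undirected graph, and let $\beta>0$.*

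*(i) Assume that $K$ is nonsingular and that*
$$0<\mu\le\mu_0:=\min\Big\{\frac\beta2,\frac1{16\kappa\Delta e^{4a}}\Big\},\qquad\|N\|_{\max}\le\frac{\mu}{8\kappa e^{3a}}.\tag{11}$$
*Then (2) has exactly one faithful fixed point $X_*$. The entries of $R(X_*)$ off the edges have modulus at most $\mu/2$.*

*(ii) If (2) has a faithful fixed point, then $\|N\|_{\max}\le3e^a\mu$.*

*(iii) If $K$ is singular, then for every $c>0$ and all sufficiently small $\mu>0$ there is a matrix $N$ with $\|N\|_{\max}=c\mu$ for which (2) has no faithful fixed point.*

*Proof.* By (9), the first condition in (8) is equivalent to
$$K(B)=PQ(B).\tag{12}$$

(i) Let $\theta=\kappa e^{2a}\ge1$. The assumptions give $2\Delta e^{2a}\mu\le1/(8\theta)$, $e^a\|N\|_{\max}\le\mu/(8\theta)$, and $\Delta\mu\le1$. By Proposition 3, $Q$ is bounded on $\mathcal B$ by $\mu/(4\theta)$ and has Lipschitz constant at most $1/(4\theta)$. Thus $K^{-1}PQ$ is a contraction of $\mathcal B$ into itself. Hence (12) has a unique solution in $\mathcal B$, and this solution satisfies $\|B\|_{\max}\le e^{-2a}\mu/4$.

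Off the edges, (9) bounds the entries of $R$ by $e^{2a}\|B\|_{\max}+\|Q(B)\|_{\max}\le\mu/2$. Therefore (8) holds.

(ii) We have $N=(e^X-e^W)+e^XR(X)$. By (4), the first term has norm at most $2e^a\mu$. By (8), the second has norm at most $e^a\mu$.

(iii) Choose $U\in\mathcal E$ orthogonal to the range of $K$, with $\|e^WU\|_{\max}=1$, and put $N=c\mu e^WU$. By (10), $Q(B)=c\mu U+O(\mu^2)$ uniformly on $\mathcal B$. Taking the inner product of (12) with $U$ gives $0=c\mu\|U\|_F^2+O(\mu^2)$. This is impossible for small $\mu$. ■

Since $\|N\|_{\max}\le\|N\|_F$, part (i) contains [4, Theorem 1]. For random noise, parts (i) and (ii) give bounds of the same order.

**COROLLARY 1.** *Consider a family of graphs and parameters $\beta$ for which $K$ is nonsingular, $\kappa\le\kappa_0$, and $a\le a_0$. Let the entries of $N$ be independent Gaussian variables with mean $0$ and variance $\sigma^2$. There are $c_1,c_2>0$, depending only on $\kappa_0$ and $a_0$, with the following properties.*

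*(i) If $\sigma\le c_2\beta/\sqrt{\log n}$, then (2) with $\mu=c_1\beta$ has a faithful fixed point with probability at least $1-2/n$.*

*(ii) If $\sigma\ge2e^{a_0}\beta/\sqrt{\log n}$, then the probability that (2) has a faithful fixed point for some $\mu$ tends to zero as $n\to\infty$.*

*Proof.* Put
$$c_1=\min\{1/2,(16\kappa_0a_0e^{4a_0})^{-1}\},\qquad c_3=\frac{c_1}{8\kappa_0e^{3a_0}},\qquad c_2=\frac{c_3}{\sqrt6}.$$
Then (11) holds for $\mu=c_1\beta$ whenever $\|N\|_{\max}\le c_3\beta$. In case (i), the latter inequality fails with probability at most $2n^2\exp(-c_3^2\beta^2/(2\sigma^2))\le2/n$.

In case (ii), Theorem 1(ii) requires all entries of $N$ to have modulus at most $\frac32e^{a_0}\beta\le\frac34\sigma\sqrt{\log n}$. For large $n$, each entry violates this bound with probability at least $1/n$. The probability in question is therefore at most $(1-1/n)^{n^2}$. ■

### 3.2 Networks for which $K$ is nonsingular

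We begin with a reduction to diagonal blocks. It extends the triangularity argument of [4, Theorem 2].

**PROPOSITION 4.** *Suppose that $W$ is block upper triangular with square diagonal blocks $W_1,\dots,W_m$. For $k\le l$, let $K_{kl}$ be the principal submatrix of $\varphi(W_k\otimes I-I\otimes W_l^T)$ indexed by the edges from block $k$ to block $l$. Then $\det K=\prod_{k\le l}\det K_{kl}$, where an empty matrix has determinant one.*

*Proof.* The matrices $e^{\pm sW}$ are block upper triangular with diagonal blocks $e^{\pm sW_k}$. For $B\in\mathcal E$, the $(k,l)$ block of $\Lambda(B)$ thus depends only on the blocks $B_{k'l'}$ with $k\le k'\le l'\le l$. Apart from $(k,l)$ itself, these pairs satisfy $l'-k'<l-k$. Ordering the pairs by $l-k$ makes $K$ block triangular. The contribution of $B_{kl}$ to the $(k,l)$ block is $\int_0^1e^{-sW_k}B_{kl}e^{sW_l}ds$, so the diagonal blocks of $K$ are the $K_{kl}$. ■

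**THEOREM 2.** *In each of the following cases $K$ is nonsingular, and hence (2) has a unique faithful fixed point whenever (11) holds.*

*(i) All strong components of $\mathcal G$ are normal, and $\beta$ is algebraic.*

*(ii) $\mathcal G$ is arbitrary and $\beta\rho(A)<6/5$.*

*(iii) $\mathcal G$ is arbitrary and $\beta\Delta\le6/5$. In this case $\kappa\le640$.*

*(iv) $\mathcal G$ is undirected and $\beta>0$ is arbitrary. In this case*
$$\kappa\le2(1+2a)\sqrt{\Delta g},\qquad g=\max_i\sum_j(1+e^{-5a})^{-2d(i,j)}\le n,\tag{13}$$
*where $d(i,j)$ is the graph distance and the sum is over the nodes reachable from $i$.*

*Proof.* (i) Order the strong components so that $W$ is block upper triangular. The matrices $W_k\otimes I-I\otimes W_l^T$ are normal and have algebraic entries. The claim follows from Propositions 1 and 4.

(ii), (iii) The matrix of $K$ is a principal submatrix of $\varphi(Z)$, where $Z=W\otimes I-I\otimes W^T$. Entrywise, $|Z|\le W\otimes I+I\otimes W^T$. Hence $\rho(|Z|)\le2\beta\rho(A)$ and $\|Z\|_\infty\le2a$, and Proposition 2 applies.

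(iv) By (6), $K$ is self-adjoint with eigenvalues at least $(1+2a)^{-1}$. It splits over the connected components, so in proving (13) we may assume that $\mathcal G$ is connected.

Fix a node $i$, put $q=1+e^{-5a}$, and let $\Omega$ be the diagonal matrix with $j$th entry $q^{-d(i,j)}$. Let $\widetilde W=\Omega W\Omega^{-1}$. The distances from $i$ to adjacent nodes differ by at most one, so $|\widetilde W-W|\le(q-1)W$ entrywise. Hence $\|\widetilde W-W\|_2\le ae^{-5a}$ and $\|\widetilde W\|_2\le2a$. Define
$$\widetilde K(B)=\Omega K(\Omega^{-1}B)=P\int_0^1e^{-s\widetilde W}Be^{sW}ds.$$
By (5) and the inequality $a(1+2a)\le e^{2a}$,
$$\|(\widetilde K-K)(B)\|_F\le\frac a2e^{-2a}\|B\|_F\le\frac{\|B\|_F}{2(1+2a)}.$$
Thus $\|B\|_F\le2(1+2a)\|\widetilde K(B)\|_F$ on $\mathcal E$. Applying this to $\Omega B$ gives, for every $j$,
$$|b_{ij}|\le\|\Omega B\|_F\le2(1+2a)\|\Omega K(B)\|_F\le2(1+2a)\sqrt{\Delta g}\,\|K(B)\|_{\max}.$$
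Since $i$ was arbitrary, (13) follows. ■

**REMARK 1.** Case (i) contains the directed acyclic graphs, whose strong components are single nodes. It also allows components that are undirected graphs, directed cycles, or Cayley digraphs of abelian groups, with arbitrary edges from earlier components to later ones.

**REMARK 2.** By (iii), Corollary 1 applies with absolute constants to the family of all graphs with $\beta=1/\Delta$. By (iv), it also applies, for $\beta=1$ or any other fixed $\beta$, to undirected graphs of uniformly polynomial growth. By this we mean that every ball of radius $r$ has at most $c(1+r)^k$ nodes, with $c$ and $k$ fixed, so that $\Delta$ and $g$ are bounded independently of $n$. Subgraphs of a grid of fixed dimension are examples.

## 4 Convergence of the NST method

A fixed point need not attract the iterates. This section gives two convergence results. The constants in both depend on the graph and are not explicit.

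### 4.1 The damped method for undirected networks

For a step size $\tau>0$, consider
$$X_{k+1}=S_{\tau\mu}\big(X_k+\tau R(X_k)\big).\tag{14}$$
Its faithful fixed points are again characterized by (8), so they coincide with those of (2).

**THEOREM 3.** *Let $\mathcal G$ be undirected, $\beta>0$, and $0<\tau\le e^{-2a}$. There is $\mu_1>0$ such that, if $\mu\le\mu_1$ and (11) holds, then the iterates (14) with $X_0=0$ converge at least linearly to the faithful fixed point $X_*$. All but finitely many iterates have exactly the zero pattern of $A$.*

*Proof.* Let $T$ be the map in (14). At $X=W$ and $N=0$, the derivative of $X\mapsto X+\tau R(X)$ is $I-\tau\Lambda$. By (6), its norm with respect to $\|\cdot\|_F$ is less than one. Soft-thresholding is nonexpansive. Hence there are $\delta>0$ and $\gamma<1$ such that, for all small $N$, the map $T$ has Lipschitz constant $\gamma$ on $\mathcal D=\{X:\|X-W\|_F\le\delta\}$. Since $T(W)\to W$ as $(\mu,N)\to0$, the map $T$ is a contraction of $\mathcal D$ into itself for small $\mu$ and $N$.

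Next let $\mu=0$ and $N=0$. The iterates starting at zero are diagonal in an orthonormal eigenbasis of $W$. The entry belonging to an eigenvalue $\lambda\in[-a,a]$ is updated by $h(x)=x+\tau(e^{\lambda-x}-1)$. We have $h(\lambda)=\lambda$ and $0\le h'\le1-\tau e^{-2a}$ on $[-a,a]$. Therefore $h(x)$ lies between $x$ and $\lambda$, and the iterates converge to $W$. Choose $k_0$ with $\|X_{k_0}-W\|_F\le\delta/2$.

The iterate $X_{k_0}$ depends continuously on $(\mu,N)$, and (11) forces $N\to0$ as $\mu\to0$. Thus $X_{k_0}\in\mathcal D$ for small $\mu$. Also $X_*\in\mathcal D$ for small $\mu$, because $\|X_*-W\|_{\max}<2\mu$. This proves linear convergence to $X_*$.

By Theorem 1(i), the entries of $X_*+\tau R(X_*)$ exceed $\tau\mu$ on the edges and have modulus at most $\tau\mu/2$ elsewhere. The last assertion follows by continuity. ■

**REMARK 3.** The unit step of (2) is in general too long. Let $\beta=1$, and let $\mathcal G$ be undirected with a node $i$ of degree $d\ge2$. Let $D$ have the single nonzero entry $d_{ii}=1$, and put $B=AD-DA\in\mathcal E$. Direct computation gives
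$$\|B\|_F^2=2d,\qquad\|\mathcal Z(B)\|_F^2=2(A^4)_{ii}+6d^2\ge8d^2.$$
The self-adjoint map $\mathcal Z$ interchanges symmetric and skew-symmetric matrices. Hence $\langle B,\mathcal Z^k(B)\rangle$ vanishes for odd $k$ and is nonnegative for even $k$. The power series of $\varphi$ now gives
$$\langle B,K(B)\rangle\ge\big(1+\tfrac{2d}3\big)\|B\|_F^2\ge\tfrac73\|B\|_F^2.$$
As $\mu\to0$ under (11), the derivative of the map (2) at $X_*$ tends to $P(I-\Lambda)$, which thus has an eigenvalue at most $-4/3$. So $X_*$ is an unstable fixed point of (2) for small $\mu$. Similar instabilities of simplified Newton iterations are well known; see [6].

### 4.2 The full Newton step for directed networks

Iteration (2) is a simplification of the method [4, eq. (7)], which reads
$$X_{k+1}=S_\mu\big(X_k+L(X_k)^{-1}(C-e^{X_k})\big).\tag{15}$$
Here $L(X)$ is the Fréchet derivative of the exponential at $X$. This more expensive iteration needs no assumption on the graph.

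**THEOREM 4.** *Let $\mathcal G$ be arbitrary and $\beta>0$ algebraic. There are $\delta,c>0$ such that, for $0<\mu\le\delta/2$ and $\|N\|_{\max}\le c\mu$, iteration (15) has a fixed point of the form (3). The iterates converge to it at least linearly whenever $\|X_0-W\|_{\max}\le\delta$.*

*Proof.* The eigenvalues of $\mathcal Z$ are algebraic, while the zeros of $\varphi$ are the nonzero integer multiples of $2\pi\mathrm i$. Since $\pi$ is transcendental, $\Lambda$ and $L(W)$ are nonsingular. The map
$$U(X,N)=X+L(X)^{-1}(e^W+N-e^X)$$
is therefore smooth near $(W,0)$. At that point it has the value $W$, and its derivative with respect to $X$ vanishes.

All norms below are $\|\cdot\|_{\max}$. Choose $\delta\le\beta$ and $c\le1$ so that, for $\|N\|\le\delta$, the map $U(\cdot,N)$ has Lipschitz constant $1/4$ on the ball $\|X-W\|\le\delta$, and $\|U(W,N)-W\|\le\|N\|/(4c)$. On this ball, the assumptions give
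$$\|S_\mu(U(X,N))-W\|\le\tfrac54\mu+\tfrac14\|X-W\|\le\delta.$$
Thus (15) is a contraction of the ball, and its fixed point satisfies $\|X-W\|\le5\mu/3$. For $G=U(X,N)-W$, we obtain $\|G\|\le\mu/4+5\mu/12<\mu$. Since $\mu\le\beta/2$, it follows that $X=S_\mu(W+G)=(\beta-\mu)A+PG$. ■

## 5 A network without a faithful fixed point

This section shows that the assumption on $K$ in [4, Theorem 1] cannot simply be deleted. Throughout, $\beta=1$ and $N=0$.

Let $\mathcal H$ be the graph with the 16 nodes $(x,y,c)\in\{\pm1\}^2\times\mathbb Z_4$ and the edges
$$(x,y,c)\to(y,z,c\pm1),\qquad z\in\{\pm1\}.$$
It is the tensor product of a de Bruijn graph and an undirected 4-cycle, and it is strongly connected. Denote its adjacency matrix by $H$.

**PROPOSITION 5.** *The matrix $K$ of the graph $\mathcal H$ is nonsingular.*

*Proof.* Let $\Gamma$ be the adjacency matrix of the 4-cycle. The entry of $H$ in row $(x,y,c)$ and column $(x',y',c')$ is $\frac12(1+yx')\Gamma_{cc'}$. Write $H=H_0+H_1$, where $H_0$ has the entries $\frac12\Gamma_{cc'}$ and $H_1$ has the entries $\frac12yx'\Gamma_{cc'}$.

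Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections of $\mathbb R^{16}$ that average over the first and second coordinate, respectively. The matrix $H_0$ is symmetric, and
$$H_0=\Pi_kH_0=H_0\Pi_k\quad(k=1,2),\qquad H_1=\Pi_1H_1(I-\Pi_1)=(I-\Pi_2)H_1\Pi_2.\tag{16}$$
It follows that $H_0H_1=H_1H_0=H_1^2=0$, and hence $e^{sH}=e^{sH_0}+sH_1$.

Say that $B$ has type $(\alpha,\gamma)\in\{0,1\}^2$ if $\Pi_1B=\alpha B$ and $B\Pi_2=\gamma B$. The presence of an edge does not depend on $x$ or $y'$. Therefore $P$ commutes with $B\mapsto\Pi_1B$ and with $B\mapsto B\Pi_2$. Thus $P$ preserves types, and $\mathcal E$ is the direct sum of its four subspaces of fixed type.

By (16), multiplication by $e^{\pm sH_0}$ on either side preserves types. Left multiplication by $H_1$ annihilates matrices with $\alpha=1$ and otherwise raises $\alpha$ to one, leaving $\gamma$ unchanged. Right multiplication by $H_1$ acts in the same way with $\alpha$ and $\gamma$ interchanged.

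Hence $K$ is block triangular when the types are ordered by $\alpha+\gamma$. Its block diagonal part is $B\mapsto P\int_0^1e^{-sH_0}Be^{sH_0}ds$. This map is positive definite on $\mathcal E$ because $H_0$ is symmetric. ■

Let $J$ be the set of the eight nodes of $\mathcal H$ with $x\ne y$, let $\mathbf 1_J$ be its indicator vector, and let $p=(1,-1,0)$. Define $u,v\in\mathbb R^{16}$ by $u(x,y,c)=(x-y)/2$ and $v(x,y,c)=2y$. Then $u$ vanishes off $J$, and
$$Hu=v,\qquad Hv=0,\qquad v=-2u\ \text{ on }J,\qquad\mathbf 1_J^Tu=\mathbf 1_J^Tv=0,\qquad u_p=1.\tag{17}$$
Form the graph $\mathcal G_0$ with 34 nodes by adding to $\mathcal H$ the nodes $o,w_1,\dots,w_{17}$ and the edges
$$o\to j\quad(j\in J),\qquad o\to w_k\to p\quad(1\le k\le17).$$
Let $A_0$ be its adjacency matrix.

**THEOREM 5.** *Let $\beta=1$ and $N=0$.*

*(i) There is $\delta>0$ such that, for every $\mu>0$, iteration (2) for $\mathcal G_0$ has no fixed point $X$ that vanishes off the edges and satisfies $\|X-A_0\|_{\max}<\delta$.*

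*(ii) There is a weakly connected directed graph for which (2) has no faithful fixed point for any $\mu\in(0,1/2]$.*

*Proof.* (i) Otherwise there is a sequence of fixed points $X\to A_0$ that vanish off the edges, with thresholds $\mu>0$. These matrices are eventually positive on the edges, so (8) holds. Since $R(X)\to0$, also $\mu\to0$. All estimates below refer to this sequence.

We first determine the entries of $X$ on the edges that do not lead from $o$ to $J$. Let $\mathcal G'$ be obtained from $\mathcal G_0$ by deleting the edges from $o$ to $J$. Let $A'$, $P'$, $K'$ be its adjacency matrix, projection, and Jacobian, and put $X'=P'X$.

No walk in $\mathcal G_0$ from the tail to the head of an edge of $\mathcal G'$ uses a deleted edge. Hence (8) gives
$$\Phi(X')=\mu A',\qquad\text{where }\ \Phi(Y)=P'(e^{-Y}e^{A'})$$
for $Y$ supported on the edges of $\mathcal G'$. The derivative of $\Phi$ at $A'$ is $-K'$.

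Apply Proposition 4 with the blocks $\{o\},\{w_1\},\dots,\{w_{17}\},\mathcal H$. The diagonal blocks of $K'$ are the number $1$ for each edge $o\to w_k$, the number $\int_0^1(e^{sH})_{pp}\,ds\ge1$ for each edge $w_k\to p$, and the matrix of Proposition 5. So $K'$ is nonsingular, and $\Phi$ has a Lipschitz local inverse.

Moreover, $P'(A'^2)=0$. On the edges of $\mathcal H$ this holds because every edge changes the parity of $c$, and on the other edges it is immediate. Thus $\Phi((1-\mu)A')=P'e^{\mu A'}=\mu A'+O(\mu^3)$, and therefore $X'=(1-\mu)A'+O(\mu^3)$. Writing $\mathbf e_j$ for coordinate vectors, we conclude that
$$X=(1-\mu)A_0+\mathbf e_ob^T+O(\mu^3),$$
where the vector $b$ is supported on $J$ and tends to zero.

We now examine row $o$ of $R(X)$. No edge enters $o$, so $A_0\mathbf e_o=0$. Also $b^T\mathbf e_o=0$. The power series then gives
$$\exp\big(-(1-\mu)A_0-\mathbf e_ob^T\big)=e^{-(1-\mu)A_0}-\mathbf e_ob^T\varphi\big((1-\mu)A_0\big).$$
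Let $r^T$ be row $o$ of $R(X)$, restricted to the nodes of $\mathcal H$. Since no edge leaves $\mathcal H$,
$$r^T=\mu\mathbf 1_J^T+\frac{\mu^2}2\big(\mathbf 1_J^TH+17\mathbf e_p^T\big)-b^T\varphi\big((1-\mu)H\big)e^H+O(\mu^3).\tag{18}$$
By (8), $r_j=\mu$ on $J$ and $|r_j|\le\mu$ at the other eight nodes. With (17), this yields
$$r^Tu=0,\qquad|r^Tv|\le16\mu.\tag{19}$$
Again by (17),
$$\varphi\big((1-\mu)H\big)e^Hu=u+\frac{1+\mu}2v,\qquad\varphi\big((1-\mu)H\big)e^Hv=v.$$
On $J$, these two vectors equal $-\mu u$ and $-2u$, respectively.

Multiplying (18) by $u$ gives $0=\frac{17}2\mu^2+\mu\,b^Tu+O(\mu^3)$, so that $b^Tu=-\frac{17}2\mu+O(\mu^2)$. Multiplying (18) by $v$ then gives
$$r^Tv=2b^Tu+O(\mu^2)=-17\mu+O(\mu^2).$$
This contradicts (19) for small $\mu$.

(ii) Take $\delta$ from (i) and an integer $m>4/\delta$. Add to $\mathcal G_0$ the nodes $q_1,\dots,q_m,o'$ and the edges $o\to q_k\to o'$. The resulting graph is weakly connected. Suppose that it has a faithful fixed point $X$.

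Each new edge $(i,j)$ is the only walk from $i$ to $j$, so $R(X)_{ij}=1-x_{ij}$. By (8), $x_{ij}=1-\mu$ on these edges. Therefore
$$R(X)_{oo'}=m\Big(\frac12-(1-\mu)+\frac{(1-\mu)^2}2\Big)=\frac{m\mu^2}2,$$
and (8) forces $\mu\le2/m$.

No walk between two nodes of $\mathcal G_0$ visits a new node. The restriction of $X$ to the nodes of $\mathcal G_0$ is thus a faithful fixed point for $\mathcal G_0$. Its distance from $A_0$ is less than $2\mu\le4/m<\delta$, contradicting (i). ■

## 6 Conclusion

The fixed point theorem of [4] holds without its nonsingularity assumption for undirected networks and for directed networks with normal strong components. After scaling the adjacency matrix to spectral radius below $6/5$, it holds for all networks, while for general unscaled directed networks it is false. The admissible noise is governed by its largest entry, and for the families of Remark 2 the admissible Gaussian noise level is determined up to a constant factor.

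Two questions remain open. We do not know whether $\kappa$ is bounded in terms of $\Delta$ alone for unscaled undirected graphs, nor whether $K$ is nonsingular for almost all unscaled directed graphs.
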